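# Determining the Odds of Many-Deck Klondike Solitaire with Brownian Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

What is known about the odds of winning Klondike Solitaire comes almost entirely from computation. This paper determines the odds asymptotically for the game with $d$ decks of $r$ ranks, $m$ tableau piles and a stock of $S$ cards. The rules are the usual ones: a triangular deal, three cards at a time, unlimited passes, and moves back from the foundations.

When $S\le m^2$, as in the standard game, the outcome is governed by $\sigma=S/(rm)$. As $r$ and $m$ grow, a policy based on patience sorting almost always wins if $\sigma$ exceeds one absolute constant, and every policy almost always loses if $\sigma$ is below another. For fixed $r$, including $r=13$, we find the exact limit of the optimal odds as $m\to\infty$ and $\sigma$ converges to a finite value. With a negligible stock, this limit is the probability that $4r$ Brownian bridges stay in an explicit polyhedron.

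For fixed $r$, a player who sees the face-down cards wins with probability tending to one, whatever the stock. The determinization used in hindsight optimization for Klondike can therefore overestimate the odds by an amount arbitrarily close to one. A different determinization is asymptotically exact when $r$ is fixed and the stock is negligible. Our results do not give a number for the 52-card game.

## Introduction

Klondike is played by millions of people, yet its odds have resisted analysis. Yan et al. (2005) observed that mathematics could say neither how often the game can be won nor how the answer depends on the version played. Bjarnason, Fern, and Tadepalli (2009) approached the first question with Monte-Carlo planning and found policies that win more than 35% of deals. They also found that hindsight optimization did surprisingly poorly, and suspected its determinization of being too optimistic.

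Here we let the game grow while keeping its rules. We show that a large game is decided by a simple mechanism. The counts of the different cards turned up fluctuate, and the player must absorb the fluctuations, either by holding cards in the tableau or by spending cards from the stock. This leads to a threshold for winning, an exact formula for the limiting odds, and a proof that the suspected optimism can be almost as large as possible.

## Klondike Solitaire

The pack consists of $d$ decks, each with four suits and $r\ge2$ ranks, from ace ($1$) to king ($r$). A *type* is a pair $x=(j,a)$ of a rank and a suit, so there are $q=4r$ types. After a uniform shuffle, $M=m(m+1)/2$ cards are dealt to piles of sizes $1,\dots,m$, with only the top cards face-up. The other $S=qd-M\ge0$ cards form the *stock*. The goal is to build all $4d$ foundations in suit from ace to king. The standard game has $(r,d,m)=(13,1,7)$. We write
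$$\sigma=\frac{S}{rm}.$$

A *run* is a nonempty sequence of types in which ranks fall by one and colors alternate. The face-up cards of a pile always form a run. A pile may be extended by a stock card, by the top card of a foundation, or by all or part of another run. An empty pile must be started with a king. An uncovered face-down card is turned up.

The stock is turned three cards at a time with unlimited passes, and the player knows its order. Number the cards remaining in it in the order of a fresh pass. The player can draw any card whose position is a multiple of three, the last card, and the card just before one that has just been drawn. These are the rules of Bjarnason, Fern, and Tadepalli (2009).

Let $p$ be the probability of winning under optimal play. Let $p_T\ge p$ be the same probability in *Thoughtful* Solitaire, where the face-down cards are known.

For the standard game, Bjarnason, Tadepalli, and Fern (2007) won about 82% of Thoughtful deals, and Blake and Gent (2026) estimate $p_T=81.945\%\pm0.084\%$. This leaves a factor of about two between the empirical bounds on $p$. De Ruiter (2012) counted several classes of unwinnable deals. Longpré and McKenzie (2009) proved that the Thoughtful game with one deck and many ranks is NP-complete. Patience sorting has been studied as a toy model of solitaire (Aldous and Diaconis 1999). We know of no earlier threshold or limit theorem for random deals of Klondike itself.

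The paper makes three contributions. Below, $c$ and $C$ denote positive absolute constants that may differ between statements.

1. **The threshold.** If $m\ge10r$ and $\sigma\ge C$, then $p\ge1-e^{-c\sigma r}$. If $\sigma\le c$, then $p\le Ce^{-c\min(r,m)^2}$ (Theorems 1 and 3).
2. **The limiting odds.** For fixed $r$, as $m\to\infty$ and $\sigma$ converges to a finite value, $p$ converges to the value $w_r(\sigma)\in(0,1)$ of an explicit Brownian control problem. For large $r$ this function has a sharp threshold (Theorems 4 and 5).
3. **The error of clairvoyance.** For fixed $r$, $p_T\to1$ as $m\to\infty$, whatever the stock (Theorem 6).

We first collect some facts about planning in Klondike. We then give a winning policy and matching upper bounds, analyze the critical game, and turn to the Thoughtful player. We close with the questions that remain.

## Planning in Klondike

**Two determinizations.** Hindsight optimization (Yoon et al. 2008) fixes the random outcomes, solves the resulting deterministic problem, and averages. If the identity of each face-down card is fixed and the solver is exact, its estimate at the initial deal has mean $p_T$.

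The outcomes can be fixed in another way. Call the first $M$ cards of the shuffled pack the *list*. Treat the tableau cards as blanks, and give the $t$-th card to be turned up the $t$-th type on the list. The $m$ initial face-up cards come first. For a player who sees neither the list nor the face-down cards this is the same game, since in both versions each new card is uniform among the unseen cards. Let $p_L$ be the probability that a player who knows the list can win. Then $p\le p_L$.

**Counting cards.** We describe sets of cards, including runs, by their count vectors in $\mathbb R^q$. Let $H$ count the tableau cards turned so far, $U$ the cards drawn from the stock, $Y$ the face-up cards now in the tableau, and $F$ the cards on the foundations. The vector
$$N=H+U=F+Y$$
never decreases during play. For $z\in\mathbb R^q$ define
$$\Delta(z)=\min_{a,\ j<r}\,(z_{j,a}-z_{j+1,a}),$$
$$\Phi(z)=\min\Big\{\sum_\rho y_\rho:\ y\ge0,\ \ \Delta\Big(z-\sum_\rho y_\rho\,\rho\Big)\ge0\Big\},\tag{1}$$
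where $\rho$ ranges over all runs. The size of this linear program depends only on $r$.

The difference $F_{j,a}-F_{j+1,a}$ is the number of foundations topped by $(j,a)$. Hence $\Delta(F)\ge0$ always. If $\Delta(F)\ge1$, any exposed or drawn card can be played to a foundation. If also $F_{r,a}\ge1$ for each suit, every type is available to be taken back.

A position with no stock and no face-down cards is won, because a tableau card of lowest rank is always exposed and playable.

**Lemma 1.** *At all times $\Phi(N)\le m$. Moreover, the rank totals $N_j=\sum_aN_{j,a}$ satisfy, for all $\alpha\le\beta$,*
$$\sum_{\alpha\le j<\beta}|N_{j+1}-N_j|\le 2m+N_\alpha-N_\beta .$$

*Proof.* The vector $Y$ is a sum of at most $m$ runs and $\Delta(F)\ge0$, which gives the first claim. The rank totals of $F$ never rise with $j$, and those of a run rise at most once, by one. So the rises of $N_j$ total at most $m$. Between $\alpha$ and $\beta$, the falls exceed the rises by $N_\alpha-N_\beta$. □

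We call the left side the *variation* on $[\alpha,\beta]$.

**Drawing three at a time.** Let $A$ be a set of stock cards. A *shift* is the drawing of any card that precedes all of $A$.

**Lemma 2.** *Suppose that each card drawn can be played somewhere.*

*(a) If shifts are available on demand, all of $A$ can be drawn using at most two shifts.*

*(b) In any case, all of $A$ can be drawn along with at most five other cards.*

*Proof.* (a) Use induction on $|A|$, the empty case being trivial. Let $x$ be the first card of $A$, and take a schedule for $A\setminus\{x\}$ with $t\le2$ shifts. Let $e\in\{0,1,2\}$ be the position of $x$ modulo three, so that $x$ can be drawn when exactly $e$ shifts have been made. If $e<t$, draw $x$ in place of shift number $e+1$. This has the same effect on the later cards. If $e\ge t$, finish the schedule, make $e-t$ more shifts, and draw $x$.

(b) If the stock has at most four cards, draw them all from last to first. Otherwise apply (a) to the part of $A$ beyond position 4, using the cards initially in positions 3 and 4 as shifts. Draw whichever of these two remain. Then draw the first three cards in reverse order, or all the cards if fewer remain. □

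**Sampling.** The Chernoff and Hoeffding bounds hold for sampling without replacement (Hoeffding 1963). For other events we use the following comparison.

**Lemma 3.** *Divide a shuffled pack of $Q$ cards into $\ell$ classes of equal size. Any event determined by the classes of the cards in $n\le Q/2$ fixed positions has at most $2^\ell$ times the probability it has for independent uniform classes.*

*Proof.* For a possible word with class counts $n_x$, the ratio of the two probabilities is
$$\prod_x\prod_{0\le i<n_x}(1-i\ell/Q)\Big/\prod_{0\le t<n}(1-t/Q).$$
Sort the factors of the numerator in decreasing order and number them from zero. Factor $t$ is at most $1-\ell\lfloor t/\ell\rfloor/Q$, which for $t\ge\ell$ is at most $1-(t-\ell)/Q$. So all but at most $\ell$ factors of the denominator cancel, and each of the rest is at least $1/2$. □

## Patience Sorting

Our first policy plays each tableau card straight to a foundation and fills in the missing lower ranks from the stock. This is patience sorting, and its cost is the length of a longest monotone subsequence. We use two known facts about that length $Z$, for a word of $n$ independent letters.

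- If the letters are uniform on an alphabet of size $r$, the longest weakly decreasing subsequence has $\mathbb EZ\le n/r+2\sqrt n$ (O'Donnell and Wright 2017, Theorem 1.4).
- $\Pr(Z\ge\mathbb EZ+t)\le\exp\big(-t^2/(2\mathbb EZ+2t/3)\big)$. This holds for the longest subsequence with any property that is inherited by subsequences (Boucheron, Lugosi, and Massart 2000).

**Theorem 1.** *If $m\ge10r$ and $\sigma\ge C$, then $p\ge1-e^{-c\sigma r}$.*

*Proof.* Put $s=S/q=\sigma m/4$, $k=\lceil m/r\rceil$ and $g=k+5$. Divide the initial stock into a *front* of $\lfloor S/4\rfloor$ cards, a *middle* of the same size, and a *back* holding the rest.

*Phase 1: spreading the foundations.* For $j=1,\dots,r$ in turn, draw $5r+(r-j)g\le3m$ copies of each type $(j,a)$ from the back and play them to the foundations. By Lemma 2(a), this takes at most $2r$ shifts. For these use aces of the middle whose initial positions are multiples of three. Taking them from last to first keeps the unused ones in position. At the end of the phase, $\Delta(F)\ge g$ and each suit has $5r$ complete foundations.

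*Phase 2: clearing the tableau.* This phase has $R=\lceil M/k\rceil$ rounds. A round plays the following cards to the foundations.

1. The next $k$ tableau cards, or all that remain, taken pile by pile from the top.
2. One card from the back for each *request* outstanding at the start of this step, together with two cards of the front. The two front cards are drawn from position 3. They serve as the shifts, and are drawn even if no shift is needed.

The tableau cards and front cards, in the order played, form the *stream*. For large $\sigma$ the front holds at least $2R+2$ cards. So the stream occupies fixed positions of the pack, and its length is $n=M+2R\le m^2$.

Requests are defined as follows. Let $W_x$ count the cards of type $x$ in the stream so far. Let $G_{j,a}$ be the length of its longest subsequence in suit $a$ whose ranks are weakly decreasing and at least $j$. A new card $(j,a)$ raises both $G_{j,a}$ and $W_{j,a}$ by one, and raises each other coordinate of $G$ by zero or one. Whenever $G_x-W_x$ rises, one card of type $x$ is requested.

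Every outstanding request comes from the last $k+4$ stream cards. Hence the vector $O$ of outstanding requests has entries in $[0,k+4]$. The foundations have gained $G-O$ in this phase, and $\Delta(G)\ge0$. Therefore $\Delta(F)\ge g-(k+4)=1$ throughout, and every play is legal.

*Phase 3: clearing the stock.* There are now $m\ge10r$ empty piles. Two empty piles, a complete spade foundation and a complete heart foundation can hold any one card. A king goes on an empty pile. For a card of rank $j<r$, take back the ranks $r,\dots,j+1$ from both foundations to form two runs. They end in opposite colors, so one of them accepts the card. Set aside $5r$ such *cells*.

For $j=1,\dots,r$, play all cards of rank $j$ that are held in cells or remain in the stock to the foundations that were not set aside. They are playable because all lower ranks have been dealt with. By Lemma 2(b), at most five other cards are drawn per rank, and each goes to a new cell. The stock is then empty, so the game is won.

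*The probability of failure.* The policy fails only if the back runs out of some type $x=(j,a)$. The demand for $x$ is at most $3m+G_{1,a}-W_x$, evaluated on the whole stream. Take $\sigma\ge160$, so that $m\le s/40$. It then suffices that, for all $x$ and $a$:

- the back contains at least $s/4$ copies of $x$;
- the middle contains at least $2r$ aces in positions divisible by three;
- $W_x\ge n/q-s/20$;
- $G_{1,a}\le n/q+s/10$.

By the Chernoff bound, each of the first three conditions fails with probability at most $\exp(-c\min(s,s^2q/m^2))$, which is at most $e^{-c\sigma r}$ after adjusting $c$.

For the last, split the stream into halves and note that $G_{1,a}$ is subadditive. For a half with $n'$ independent uniform types, conditioning on the number of cards of suit $a$ gives $\mathbb EG_{1,a}\le n'/q+m$. Apply the tail bound above with $t=s/40$, and then Lemma 3. The half exceeds $n'/q+s/20$ with probability at most $2^qe^{-c\sigma r}$. For large enough $C$, a union bound finishes the proof. □

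When $S\le m^2$, the hypothesis $m\ge10r$ follows from $\sigma\ge10$ and so costs nothing.

## Upper Bounds from Hindsight

Lemma 1 says that the rank totals must stay smooth, while random cards make them rough. We first show that with few decks even clairvoyance cannot reconcile the two.

**Theorem 2.** *If $d\le cm$, then $p_T$ and $p_L$ are at most $e^{-cm^2}$.*

*Proof.* Put $K=515$, $L=Km$ and $b=\lfloor(m-1)/(4K)\rfloor$, and take $c\le1/(4096K)$. Since $m\ge1/c$, we have $b\ge m/(8K)$.

Consider a winning play. Split the first $bL$ face-down cards that it turns into $b$ consecutive blocks of $L$ cards. For each block, let $D$ be the increase in the rank totals during that block. By Lemma 1, the rank totals always have variation at most $2m+4d\le3m$. So $D$ has variation at most $6m$, and its support consists of at most $4m$ intervals. This support contains the rank of every card in the block.

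The entries of all the vectors $D$ sum to at most $4rd$. Hence at least half of the blocks have $\sum_jD_j\le8rd/b\le r/64$. Call these blocks *cheap*.

Partition the ranks into at most $512m$ consecutive segments of length at most $\lceil r/(512m)\rceil$. For a cheap block, the segments that meet the support of $D$ cover at most
$$r/64+4m\cdot2r/(512m)=r/32$$
ranks.

We now take a union bound. The positions of the cards in all the blocks are determined by how many each block takes from each pile, which gives at most $2^{(L+m)b}$ choices. There are at most $2^b2^{512mb}$ choices of the cheap blocks and their segments. Fix all these choices, and expose the cards of the cheap blocks one at a time. At most half of the pack is exposed, so each card falls in its prescribed segments with conditional probability at most $1/16$. Thus
$$p_T\le2^{(L+513m+1)b}\,16^{-Lb/2}\le2^{-mb}.$$
The same argument bounds $p_L$, with no need to choose positions. □

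In particular, the one-deck game with many ranks, although NP-complete, is almost never winnable as its tableau grows. The next bound allows any number of decks. It uses the fact that an ordinary player cannot choose the order in which types appear.

**Theorem 3.** *If $\sigma\le c$, then $p\le p_L\le Ce^{-c\min(r,m)^2}$.*

*Proof.* Let $c_1$ be the constant of Theorem 2, put $K=\max(264,1/c_1)$, and assume $\sigma\le1/(32K^2)$. If $m\le c_1r$, then $d\le(m^2+\sigma rm)/(4r)\le c_1m$, and Theorem 2 applies. So let $m>c_1r$. By enlarging $C$ we may assume that $r$ is large.

Put $n=\lfloor M/2\rfloor\in[m^2/4,m^2/2]$ and $L=\lceil K^2m^2/r\rceil\ge\max(r,m)$. Split the start of the list into $b=\lfloor n/L\rfloor$ blocks of $L$ cards. Then $r/(16K^2)\le b\le r$. Call the lowest $\lfloor r/3\rfloor$ ranks *low*, the highest $\lfloor r/3\rfloor$ *high*, and the others *central*. Let $V_i$ be the variation, over the central ranks, of the rank counts of block $i$.

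We claim that a win implies one of two events.

1. At the end of some block, the low cards turned so far outnumber the high ones by more than $rm$.
2. At least half of the blocks have $V_i\le22m$.

Suppose that the first event fails. At the end of a block, let $\alpha$ minimize $N_j$ over the low ranks and let $\beta$ maximize it over the high ranks. Then
$$N_\alpha-N_\beta\le(rm+S)/\lfloor r/3\rfloor\le8m.$$
By Lemma 1, the central variation of $N$ is at most $10m$. Take $N=0$ before the first block. If $S_i$ stock cards are drawn during block $i$, the identity $H=N-U$ gives $V_i\le20m+2S_i$. At least half of the blocks have $S_i\le2S/b\le m$, which proves the claim.

By Lemma 3 we may treat the ranks as independent, at the cost of a factor $2^r$. By Hoeffding's bound, the first event then has probability at most $re^{-r^2}$.

In one block, the difference between the counts of two adjacent ranks has variance $v=2L/r\ge2$ and fourth moment at most $v+3v^2\le4v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt v/2$. There are at least $r/4$ adjacent central pairs, so
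$$\mu=\mathbb EV_i\ge\sqrt{rL}/6\ge44m.$$
Changing one card changes $V_i$ by at most 4. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr(V_i\le\mu/2)\le e^{-\mu^2/(32L)}\le e^{-r/1152}.$$
The blocks are independent, so
$$p_L\le2^r\big(re^{-r^2}+2^be^{-rb/2304}\big)\le Ce^{-cr^2}.\qquad\square$$

**Results.** For $S\le m^2$, Theorems 1 and 3 place the critical stock size within a constant factor of $rm$. The theorems also cover games with the familiar proportions, where the stock is $24/52$ of the pack.

**Corollary 1.** *Suppose the stock holds between one quarter and two thirds of the pack. If $d\ge Cr$, then $p\ge1-e^{-cm}$. If $d\le cr$, then $p\le p_T\le e^{-cm^2}$.*

*Proof.* Here $S$ and $m^2$ are within constant factors of $rd$. So $\sigma$, $m/r$ and $d/m$ are all within constant factors of $\sqrt{d/r}$. Apply Theorems 1 and 2. □

## Analysis of the Critical Game

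We now fix $r$ and let $m\to\infty$, writing $\sigma<\infty$ for the limit of $S/(rm)$. Counts among $M$ cards fluctuate on the scale $\sqrt M$, and the triangular deal provides about $\sqrt{2M}$ piles to absorb them. The two scales agree, so the odds have a nontrivial limit. Our approach follows the use of Brownian control models in queueing (Harrison 1988). The model that arises is of the finite-fuel kind (Beneš, Shepp, and Witsenhausen 1980).

Adding a constant vector changes neither $\Delta$ nor $\Phi$, so we measure vectors by
$$\|z\|=\min_{t\in\mathbb R}\|z-t\mathbf 1\|_\infty .$$
The function $\Delta$ is concave and 2-Lipschitz. The function $\Phi$ is positively homogeneous and subadditive, and using one-card runs in (1) gives $\Phi(z)\le2q\|z\|$. So $\Phi$ is convex and $2q$-Lipschitz.

We also need the *staircase* vector $\kappa_{j,a}=j-1$. For each $j\ge2$, four runs from a king down to rank $j$ can cover each type of rank at least $j$ exactly once. Hence $\kappa$ is a sum of $4(r-1)$ runs that start with kings. Also $\Delta(z-\gamma\kappa)=\Delta(z)+\gamma$.

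Let $B(t)$, $0\le t\le1$, consist of $q$ independent standard Brownian bridges, and put $X=B/\sqrt{8r}$. A *control* is a right-continuous process $u(t)\in[0,\sigma/4]^q$ that is adapted to $X$ and nondecreasing in each coordinate. It represents the stock cards drawn, in units of $m$. Define
$$w_r(\sigma,\theta)=\sup_u\ \Pr\big(\Phi(X(t)+u(t))\le\theta\ \text{ for all }t\big),\qquad w_r(\sigma)=w_r(\sigma,1).\tag{2}$$

For an integer $k\ge2$, put $X_i=X(i/k)$. Let $v_k(\theta)$ be the analogous value when the constraint $\Phi(X_i+u_i)\le\theta$ is imposed only for $0<i<k$, and $u_i$ depends on $X_1,\dots,X_i$. This is a finite-horizon Markov decision problem. By backward induction, side information does not raise its value, provided that $X_{i+1}$ keeps its usual transition law given the information available at step $i$.

**Lemma 4.** *On $\theta>0$, the function $w_r(\sigma,\theta)$ is continuous and lies in $(0,1)$. It is the limit of $v_k(\theta)$ along powers of two.*

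*Proof.* Restricting a control to a coarser grid shows that $v_k\ge v_{2k}\ge w_r$. Let $v$ be the limit of the $v_k$. A grid control extends to $[0,1]$ by starting at zero and holding it constant between grid points. Since $X$ is uniformly continuous and $\Phi$ is Lipschitz, for every $\varepsilon>0$ we get
$$v(\theta-\varepsilon)\le w_r(\sigma,\theta)\le v(\theta).\tag{3}$$

Consider the backward induction for $v_k$ in the variables $(X_i,u_i,\theta)$. Each step multiplies by the indicator of a convex set, maximizes over the next control, and integrates against a Gaussian increment. These operations preserve joint log-concavity, the last by the theorem that marginals of log-concave functions are log-concave (Prékopa 1973). So $v$ is log-concave. It is positive, because a bridge stays in any ball around zero with positive probability. Hence $v$ is continuous, and (3) gives $v=w_r$.

Finally, (1) implies $\Phi(z)\ge z_{2,a}-z_{1,a}$. So every control fails when $X_{2,a}(1/2)-X_{1,a}(1/2)>\theta+\sigma/4$, which has positive probability. □

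**Theorem 4.** *Fix $r\ge2$. If $m\to\infty$ and $S/(rm)\to\sigma<\infty$, then $p\to w_r(\sigma)$. If $S=o(m)$, then both $p$ and $p_L$ converge to*
$$\Pr\Big(\max_{0\le t\le1}\Phi(B(t))\le\sqrt{8r}\Big).$$

*Proof.* We use the list version of the game. Let $H(t)$ count the first $t$ cards of the list, and put $t_i=\lfloor iM/k\rfloor$. With probability tending to one, the stock contains $\sigma m/4+o(m)$ cards of each type, and therefore $\|H(M)\|=o(m)$.

**Coupling.** Condition on the stock and the first $t_i$ cards of the list. The next $t_{i+1}-t_i$ cards are a sample without replacement of about a fraction $1/(k-i)$ of the rest. With probability tending to one, every type has frequency $1/q+o(1)$ in that rest.

Put $\alpha_i=1-1/(k-i)$. By the central limit theorem for such samples, the conditional law of
$$\big(H(t_{i+1})-\alpha_iH(t_i)\big)/m$$
approaches, modulo constant vectors, the centered Gaussian law with covariance $\alpha_iI/(8rk)$. This is the law of $X_{i+1}-\alpha_iX_i$.

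Two laws at Prokhorov distance less than $\delta$ can be coupled to be within $\delta$ with probability at least $1-\delta$ (Strassen 1965). Applying this at each step, the player can use private coins to generate $X_i$ once $t_i$ cards have been turned. Given the stock, the first $t_i$ cards and the earlier coins, $X_{i+1}$ has the bridge transition law. Moreover, $\max_i\|H(t_i)/m-X_i\|\to0$ in probability.

**Upper bound.** Fix any policy. Let $U_i$ count the cards it draws before the $t_i$-th card is turned, or in the whole game if that never happens. Then $u_i=\min(U_i/m,\sigma/4)$, taken coordinatewise, is a grid control with side information of the permitted kind.

By Lemma 1, a win implies $\Phi(H(t_i)+U_i)\le m$ for all $0<i<k$. Hence $\limsup p\le v_k(1+\varepsilon)$ for every $k$ and $\varepsilon>0$, and Lemma 4 gives $\limsup p\le w_r(\sigma)$. If $S=o(m)$, then $U_i/m\to0$ whatever the player knows, so the same bound holds for $p_L$.

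**Lower bound.** Fix $0<\varepsilon<1$, and put $\gamma=\varepsilon/(4qr)$, $\eta=\gamma/10$ and $g=\lfloor m/(2qr)\rfloor$. Call a pile *long* if it starts with more than $\sqrt m$ face-down cards. Only $O(\sqrt m)$ piles are not long.

Take $k$ large, and choose a grid control whose success probability at level $1-\varepsilon$ is within $\varepsilon$ of $v_k(1-\varepsilon)$. Set $u_0=0$ and $u_k=(\sigma/4)\mathbf 1$. Consider the following events.

- **(E1)** The stock has the composition stated above, and every type starts face-up on at least $rg$ long piles.
- **(E2)** Every $\lceil\log^2m\rceil$ consecutive cards of the list include all types.
- **(E3)** $\|H(t)/m-X_i\|\le\eta$ whenever $0\le i\le k$ and $|t-t_i|\le2M/k$.
- **(E4)** $\Phi(X_i+u_i)\le1-\varepsilon$ for $0<i<k$.

Chernoff and union bounds show that (E1) and (E2) have probability $1-o(1)$. For large $k$, (E3) has probability at least $1-\varepsilon-o(1)$. This follows from the coupling and from the convergence of partial sums sampled without replacement to a Brownian bridge (Billingsley 1968, Section 24). So all four events hold with probability at least $w_r(\sigma,1-\varepsilon)-2\varepsilon-o(1)$. We give a policy that, for large $m$, wins whenever they hold.

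*The opening.* From the initial face-up cards of the long piles, play $(r-j+1)g$ copies of each type $(j,a)$ to the foundations, lowest ranks first. Now $\Delta(F)=g$ and $F_{r,a}=g$.

*Rebuilding a pile.* While every card is playable and every type can be taken back, a pile can be made to show any run $\rho$. Play its cards to the foundations until the first card of $\rho$ turns up, and then take the rest of $\rho$ from the foundations. By (E2), this uses at most $\lceil\log^2m\rceil$ face-down cards.

*Layouts.* A layout assigns a run, or nothing, to each pile. We define layouts $0,\dots,k$, with count vectors $Y^i$.

- Layout 0 is the position after the opening.
- For $0<i<k$, solve (1) at $X_i+u_i$ and add weight $\gamma$ to each run of $\kappa$. By (E4), the resulting weights $y_\rho$ sum to at most $1-\varepsilon/2$. Assign $\rho$ to $\lfloor my_\rho\rfloor$ long piles. Assign single cards to the other long piles, using the types equally often, to within one. Piles that are not long keep their card.
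- Layout $k$ has $\lceil\gamma m\rceil$ copies of each run of $\kappa$, and its other piles are empty.

Put $f_i=X_i+u_i-Y^i/m$. Then
$$\Delta(f_i)\ge\gamma-o(1)\qquad(0\le i\le k).\tag{4}$$
For $i>0$ this holds by construction. For $i=0$, (E3) gives $\Delta(f_0)\ge g/m-2\eta$.

*The stages.* Put $J=\lceil(1+\sigma/4)/\eta\rceil$. Stage $i=1,\dots,k$ has two parts.

1. **Dig.** Choose a pile with more than $\sqrt m$ face-down cards. Play its cards to the foundations until it has $\lfloor\sqrt m\rfloor$ face-down cards or $t_i$ cards have been turned in all. Then rebuild its run from layout $i-1$. Repeat until $t_i$ cards have been turned or, when $i=k$, until no such pile remains.
2. **Change layout.** Compute $u_i$ and layout $i$. Group the piles that must change by their old and new runs, and split each group into $J$ nearly equal parts. For $l=1,\dots,J$, do the following.
   - Using Lemma 2(b), play stock cards to the foundations to bring $U$ up to $m(u_{i-1}+(l/J)(u_i-u_{i-1}))$, rounded down, as far as the stock allows.
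   - Rebuild one part of each group with its new runs.

In the last layout change, every pile is instead played out completely and then given its run, if any, starting from the king. The $o(m)$ cards left in the stock are then played as well. No stock or face-down card remains, so the game is won.

*The moves are legal.* A layout change before the last turns $O(m\log^2m)=o(M)$ cards. Digging can continue until only $O(m^{3/2})$ cards are face-down. So each target $t_i$ with $i<k$ is reached, and throughout stage $i$, (E3) puts $H/m$ within $\eta$ of both $X_{i-1}$ and $X_i$. A long pile is rebuilt at most twice per stage. This costs it $O(\log^2m)=o(\sqrt m)$ cards in all, so it cannot run out before the last layout change.

At any moment of stage $i$, let $\lambda$ be the fraction of the $J$ steps completed, with $\lambda=0$ while digging. Up to $o(1)$, the vectors $U/m$ and $Y/m$ are within $\sigma/(4J)$ and $1/J$ of their linear interpolations at $\lambda$. Since $F=H+U-Y$,
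$$\big\|F/m-\big((1-\lambda)f_{i-1}+\lambda f_i\big)\big\|\le2\eta+o(1).$$
By (4) and concavity, $\Delta(F)\ge(\gamma-4\eta-o(1))m\ge1$. By induction on the moves, every play to a foundation is legal and every type below a king can be taken back.

Layout 0 consists of single cards, so nothing is taken back before $t_1$ cards have been turned. From then on, (E3) shows that more than $m$ kings of each suit have been turned. At most $m$ are in the tableau, so kings are available too.

Letting $\varepsilon\to0$ and using Lemma 4 completes the proof. □

For $r=13$ and a negligible stock, the limiting odds are the probability that 52 independent bridges stay in the polyhedron $\{\Phi\le\sqrt{104}\}$. In this case the policy needs no search. It solves one linear program of fixed size per stage.

The next result shows that the limiting odds rise abruptly when there are many ranks.

**Theorem 5.** *For all $\sigma\ge0$ and $\lambda>0$,*
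$$w_r(\sigma+\lambda)\ge1-\frac{16\log(1/w_r(\sigma))}{r\lambda^2}.$$
*Consequently, for large $r$ there is $\sigma_r\in[c,C]$ such that $w_r(\sigma_r+\lambda)\ge1-12/(r\lambda^2)$ and, for $\lambda\le\sigma_r$, $w_r(\sigma_r-\lambda)\le e^{-r\lambda^2/32}$.*

*Proof.* Take a grid control $u$ that succeeds with probability $\delta>0$. Let $Z$ be the standard Gaussian vector of normalized innovations $X_{i+1}-\alpha_iX_i$, for $0\le i<k-1$. We use Talagrand's (1996) transport inequality in its triangular form (Bogachev, Kolesnikov, and Medvedev 2005). It provides a vector $Z'$ with three properties:

- $Z'$ has the law of $Z$ conditioned on success;
- each coordinate of $Z'$ depends only on that coordinate and earlier coordinates of $Z$;
- $\mathbb E|Z'-Z|^2\le2\log(1/\delta)$, in the Euclidean norm.

Let $X'$ be the chain built from $Z'$. Put $h_i=X'_i-X_i$ and $V_i=\sum_{l<i}|h_{l+1}-h_l|$. The density of the bridge on the grid shows that $|Z'-Z|^2=8rk\sum_l|h_{l+1}-h_l|^2$. By Cauchy–Schwarz, $\mathbb EV_k^2\le\log(1/\delta)/(4r)$.

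The process $u'_i=u_i(X')+h_i+V_i\mathbf 1$ is adapted to $X$, nonnegative and nondecreasing. It is bounded by $\sigma/4+2V_k$, and almost surely
$$\Phi(X_i+u'_i)=\Phi(X'_i+u_i(X'))\le1 .$$
Truncated at $(\sigma+\lambda)/4$, it still succeeds whenever $V_k\le\lambda/8$. Markov's inequality and Lemma 4 give the first claim.

The rest follows with $\sigma_r=\inf\{\sigma:w_r(\sigma)\ge1/2\}$. For large $r$ this lies in $[c,C]$, by Theorems 1, 3 and 4. □

## The Error of Clairvoyance

A Thoughtful player can choose which types appear next, and can use that choice to cancel the fluctuations. We borrow a standard tool of scheduling theory, the Steinitz lemma. It states that vectors of norm at most $\beta$ that sum to zero in a normed space of dimension $\ell$ can be ordered so that all partial sums have norm at most $\ell\beta$ (Grinberg and Sevast'yanov 1980).

**Theorem 6.** *Fix $r\ge2$. Then $p_T\to1$ as $m\to\infty$, whatever the size of the stock.*

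*Proof.* If $\sigma\to\infty$, Theorem 1 applies. By passing to subsequences, we may therefore assume $S=O(m)$. With probability tending to one, the opening in the proof of Theorem 4 is possible. By Hoeffding's bound, we may also assume that every set of consecutive cards in a pile or in the stock has count vector of norm at most $m^{2/3}$.

Play the opening, so that $\Delta(F)=F_{r,a}=g=\lfloor m/(2qr)\rfloor$. Then play the whole stock to the foundations from last card to first. Throughout, $\Delta(F)\ge g-2m^{2/3}$. Call the resulting foundation vector $F'$.

Put $g'=\lfloor g/r\rfloor$, and assign $g'$ copies of each run of $\kappa$ to distinct piles. To *process* a pile, play all its cards to the foundations and then build its assigned run, if any. Processing pile $i$ changes $F$ by a known vector $z_i$ with $\|z_i\|\le m^{2/3}+1$. These vectors sum to $F''-F'$, where $F''=d\mathbf 1-g'\kappa$ and $\Delta(F'')=g'$.

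Apply the Steinitz lemma, modulo constant vectors, to the $z_i$ minus their mean, and process the piles in the resulting order. Then $F$ stays within $O(m^{2/3})$ of the segment from $F'$ to $F''$. By concavity, $\Delta(F)\ge g'-O(m^{2/3})\ge1$ at every move. Only $(r-1)g'<g$ kings of each suit are taken back, so kings remain available. All moves are legal, and no stock or face-down card remains. □

**Results.** Fix a limiting ratio $\sigma$ below the constant of Theorem 3. Theorems 3, 4 and 6 give
$$\lim_{m\to\infty}(p_T-p)=1-w_r(\sigma)\ge1-Ce^{-cr^2}.$$
For large $r$, hindsight optimization with a perfect Thoughtful solver thus rates almost every deal a nearly certain win, although every policy almost always loses. For $r=13$ the limiting error is positive for every finite $\sigma$.

The list determinization behaves differently. It locates the threshold up to a constant factor when $S\le m^2$, and it has no limiting error when $r$ is fixed and $S=o(m)$.

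## Summary of Results

The table collects the bounds and limits. In the last three rows, $r$ is fixed and $m\to\infty$.

| Regime | Ordinary play, $p$ | Thoughtful play, $p_T$ |
|---|---|---|
| $d\le cm$ | at most $e^{-cm^2}$ | at most $e^{-cm^2}$ |
| $\sigma\le c$ | at most $Ce^{-c\min(r,m)^2}$ | can tend to 0 or to 1 |
| $\sigma\ge C$ and $m\ge10r$ | at least $1-e^{-c\sigma r}$ | at least $1-e^{-c\sigma r}$ |
| $S=o(m)$ | tends to $\Pr(\max_t\Phi(B(t))\le\sqrt{8r})$ | tends to 1 |
| $S/(rm)\to\sigma<\infty$ | tends to $w_r(\sigma)\in(0,1)$ | tends to 1 |
| $S/m\to\infty$ | tends to 1 | tends to 1 |

## Conclusion and Discussion

For any fixed number of ranks, these results determine the limiting odds of Klondike as the tableau grows, in every regime of stock size. They also show how much a determinization matters. Fixing the cards by position and fixing them by order of appearance describe the same game, and both correlate the futures of different actions. Yet one can be wrong by almost 100% where the other is asymptotically exact.

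The 52-card game remains open. Our constants are far from optimal, and we have no rate of convergence that reaches a single deck. The winning policies rely on moves back from the foundations, although the upper bounds also hold when such moves are forbidden. We have not shown that $\sigma_r$ converges, and we have not located the Thoughtful threshold when $r$ grows and the stock is small.

The inequality $p\le p_L$ holds at every size, and $p_L$ can be estimated with a deterministic solver. It would be worth testing whether it improves on the Thoughtful bound for the standard game, and whether sampling lists improves hindsight optimization in play.
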